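\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\G}{\mathcal G}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}

\title{\bf Which Analyses Can One Set of Imputations Serve?\\ Exact Conditions for Categorical Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Posterior corrections for Bayesian additive regression trees and other flexible learners give valid inference with outcomes missing at random, one estimand at a time. We ask when the correction can be built into the imputed values, so that Rubin's combining rules are asymptotically valid uniformly over a class of estimands. We assume strict overlap and consider means of functions in a bounded, convex, symmetric, uniformly Glivenko--Cantelli class. Let the outcome be categorical, the propensity score known, and the outcome probabilities restricted only by a small positive lower bound. Then a valid imputer exists if and only if the fat-shattering dimension of the outcome contrasts of the class is $o(t^{-2})$ at scale $t$. Some non-Donsker classes satisfy this condition. For general outcomes it yields efficient imputations and a Bernstein--von Mises theorem, provided consistent pilots satisfy a product-rate condition and the outcome pilot converges polynomially in total variation. It cannot be relaxed to $O(t^{-2})$, even with nearly parametric pilots. For binary outcomes, a covariate density on $[0,1]^p$ bounded above and below, and $\kappa$-H\"older estimands, the exact condition is $a+\min(b,\kappa/p)>1/2$. Here $a$ and $b$ are the pilot rate exponents, or the smoothness per dimension, of the regression and the propensity score.
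\end{abstract}

\section{Introduction}

A central attraction of the Bayesian treatment of missing data is that one set of draws answers many questions. In multiple imputation \citep{rubin87}, an imputer releases a few completed data sets. Analysts, whose questions the imputer does not know, apply complete-data methods and pool the results by Rubin's rules. Flexible priors such as Bayesian additive regression trees (BART; \citealp{chipman}) are natural imputation engines, but their regularization bias can exceed the sampling error.

\citet{bly-bart} address this bias for a population mean. Their RoBART procedure corrects each posterior draw using pilot estimators of the outcome regression and the propensity score. It is valid for non-Donsker regression classes under a product-rate condition. The correction, however, is a number subtracted from a draw of one functional. It produces no corrected data set, and another estimand needs another correction. This leaves open how much of the original attraction survives. For which classes of estimands can a single set of imputations have the same robustness?

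Our main result, Theorem~\ref{thm:iff}, answers this question for categorical outcomes. Consider the setting of \citet{robinsritov}, where the propensity score is known and the outcome regression has no smoothness. Every bounded mean can then be estimated at rate $\sqrt n$ by weighting. For a bounded, convex, symmetric, uniformly Glivenko--Cantelli class of functions $g(x,y)$, let $D(t)$ be the fat-shattering dimension of the contrasts $g(x,y)-g(x,y')$. With response and outcome probabilities bounded away from zero and one, an imputer that is proper uniformly over the class exists if and only if
\begin{equation}\label{eq:cond}
t^2D(t)\to0\qquad\text{as }t\downarrow0 .
\end{equation}
Necessity applies to every imputer, Bayesian or not. There is no logarithmic gap, and the boundary is not the Donsker property.

Sufficiency is constructive and holds for arbitrary outcome spaces (Theorem~\ref{thm:main}). Suppose that consistent cross-fitted pilots satisfy the product-rate condition and that the outcome pilot converges polynomially in total variation. We draw imputations from the outcome pilot and edit a vanishing fraction of them by solving a convex program. Rubin's rules then reproduce efficient double machine learning (DML) inference for every estimand in the class. A Bayesian bootstrap of the completed data satisfies a Bernstein--von Mises (BvM) theorem, and the analyst needs neither pilot.

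One might expect accurate pilots to compensate for a class that violates \eqref{eq:cond}. In general they do not. Theorem~\ref{thm:stump} gives a class with $D(t)=O(t^{-2})$ that no imputer can serve, although the regression is a single stump known to within $\sqrt{\log n/n}$. For H\"older classes and binary outcomes they do, and Theorem~\ref{thm:holder} gives the exact trade-off. The class enters the product-rate condition as if it were a second propensity score, estimated with error $n^{-\kappa/p}$. In particular, if the regression, the propensity score and the estimands have positive smoothness $\alpha$, $\beta$ and $\kappa$, and the covariate density is bounded above and below, proper imputation is possible exactly when $\alpha+\min(\beta,\kappa)>p/2$.

\textit{Related literature.}
The posterior adjustments of \citet{ray}, \citet{yiu} and \citet{bly-ate,bly-bart} are built for a specified functional. The large-sample theory of Rubin's rules has mainly been developed for parametric imputation models \citep{meng,robinswang}; \citet{murray} reviews it and stresses that properness depends on the estimand. Adjusting imputations to match a specified estimator is familiar in survey sampling \citep{beaumont,chauvet}, and our algorithm follows that idea. Recent work studies debiased single imputation in surveys \citep{dagdoug} and efficient imputation estimators of the average treatment effect \citep{handing}. The question of one estimate serving many functionals goes back to the plug-in property of \citet{bickelritov}.

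The closest characterization we know is in learning theory. \citet{hu} show that the fat-shattering dimension of a class of tests governs, up to polynomial factors, the distribution-free sample complexity of a predictor that passes them all. Properness requires a bias below the sampling error and a correct between-imputation variance, which those bounds do not address. Our upper bound combines the disambiguation method of \citet{ahhm} with an $\ell_1$ version of the offset Rademacher averages of \citet{liang}. For a single mean, the threshold $\alpha+\beta=p/2$ is due to \citet{robins08,robins09}, and \citet{liu} attain efficiency above it without smoothness of the covariate density. Necessity of the usual product rate for black-box pilots is studied by \citet{bkw} and \citet{jin}. The new part of Theorem~\ref{thm:holder} is the role of $\kappa$, and the attainment of the joint threshold by proper imputations.

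\textit{Organization.}
Section~\ref{sec:setup} defines properness and presents the algorithm. Section~\ref{sec:high} treats general classes, and Section~\ref{sec:prim} treats H\"older classes. Appendix~\ref{app:main} proves the theorems, using lemmas proved in Appendix~\ref{app:lem}.

\textit{Notation.}
We write $Pf=\int f\,\mathrm dP$, and $\Pn$ for the empirical measure of the complete data, missing values included. The $L^2$ norm under the covariate law is $\|\cdot\|_2$. For conditional laws $F$ and $F'$, $\TV(F,F')$ is their total variation distance as a function of $x$. The bounded Lipschitz distance is $d_{BL}$. The $\sigma_i$ are independent uniform signs.

\section{Setup and Implementation}\label{sec:setup}

\subsection{The Model and the Analysts}

Let $(X_i,Y_i,R_i)$, $i\le n$, be i.i.d.\ with law $P$, where $X_i$ and $Y_i$ take values in Polish spaces $\mathcal X$ and $\mathcal Y$. The outcome $Y_i$ is seen only when $R_i=1$. Let $F(\cdot\mid x)$ be the conditional law of $Y$, let $\pi(x)=P(R=1\mid X=x)$, and let $\omega=(1-\pi)/\pi$ be the odds of nonresponse. The law $P$ ranges over a model $\mathcal P_n$. Each analyst estimates $Pg=\E g(X,Y)$ for some $g$ in a class $\G$.

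\begin{assumption}[Identification]\label{as:id}
$R$ and $Y$ are independent given $X$, and $c\le\pi\le1-c$ for a fixed $c>0$.
\end{assumption}

\begin{assumption}[Analysts]\label{as:G}
$\G$ is a convex, symmetric class of measurable functions $\mathcal X\times\mathcal Y\to[-1,1]$. Each member is a pointwise limit of a sequence from a fixed countable subclass. The class is uniformly Glivenko--Cantelli, in the form
\[
\sup_{(x_i,y_i)_{i\le N}}\E\sup_{g\in\G}\frac1N\sum_{i=1}^N\sigma_ig(x_i,y_i)\to0\qquad(N\to\infty).
\]
\end{assumption}

An \emph{imputer} is a randomized rule that maps the observed data to completed files $(X_i,Y_i^s)_{i\le n}$, $s=1,\dots,S$, with $Y_i^s\in\mathcal Y$ and $Y_i^s=Y_i$ whenever $R_i=1$. It may depend on $\mathcal P_n$ and $\G$, but not on $P$ or $g$. Let $\Pn^s$ be the empirical measure of file $s$, and put $U^s=\Pn^sg^2-(\Pn^sg)^2$ and $u=\Var_P\,g$.

All limits and stochastic order symbols below refer to arbitrary sequences $P=P_n\in\mathcal P_n$ and $g=g_n\in\G$. They are therefore uniform in $(P,g)$.

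\begin{definition}\label{def:proper}
An imputer is \emph{proper} for $(\mathcal P_n,\G)$ if there are uniformly bounded numbers $v=v_n(P,g)\ge0$ such that, for each fixed $S$, $U^s-u=o_P(1)$ for $s\le S$ and
\[
d_{BL}\Big(\mathcal L\big\{(\sqrt n(\Pn^sg-Pg))_{s\le S}\big\},\ \mathcal L\big\{(\sqrt{u+v}\,Z_0+\sqrt v\,Z_s)_{s\le S}\big\}\Big)\to0,
\]
where $Z_0,\dots,Z_S$ are independent standard normal variables. It is \emph{efficient} if $v=\E[\omega(X)\Var(g\mid X)]$.
\end{definition}

This is the limit on which Rubin's rules rest. The average of the $\Pn^sg$ has asymptotic variance $(u+v+v/S)/n$. Their sample variance $B$ is asymptotically independent of the average, and $nB$ behaves as $v\chi^2_{S-1}/(S-1)$. Rubin's variance estimate $\bar U/n+(1+1/S)B$ therefore gives nominal coverage as $n\to\infty$ and then $S\to\infty$, if $u+v$ stays away from zero. For an efficient imputer, $u+v$ is the efficiency bound of the nonparametric missing-data model.

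\subsection{Motivation: Correcting the Imputed Values}

Augmented inverse-probability weighting \citep{rrz} estimates every $Pg$ with one signed measure, which places the correction at the respondents' covariates. An imputer may change nothing there. It must reproduce the correction at the nonrespondents' covariates, using admissible outcomes. This is possible only if the behavior of $g$ at one set of points says enough about its behavior at the other. Functions of $x$ alone are unaffected by imputation, so only the contrasts
\[
\Delta g(x,y,y')=g(x,y)-g(x,y')
\]
matter.

\begin{definition}
The \emph{contrast dimension} $D(t)$ is the largest $N$ for which there are triples $z_1,\dots,z_N\in\mathcal X\times\mathcal Y^2$ with $[-t,t]^N\subseteq\{(\Delta g(z_i))_{i\le N}:g\in\G\}$.
\end{definition}

Assumption~\ref{as:G} makes $D(t)$ finite for every $t>0$. It is the usual fat-shattering dimension of the contrasts. Indeed, suppose there are levels $\ell_i$ and, for each $\lambda\in\{\pm1\}^N$, a function $g_\lambda\in\G$ with $\lambda_i(\Delta g_\lambda(z_i)-\ell_i)\ge t$ for all $i$. The contrast vector $d$ of $(g_\lambda-g_{-\lambda})/2$ satisfies $\lambda_id_i\ge t$. The convex hull of these $2^N$ vectors has support function at least $t\|\cdot\|_1$, so it contains $[-t,t]^N$.

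\subsection{Cross-fitted Imputation Procedure}

Split the indices into a fixed number $K\ge2$ of folds of nearly equal size. For fold $k$, compute pilots $\widehat\pi^{(-k)}$ and $\widehat F^{(-k)}$, possibly randomized, from the other folds. For unit $i$ in fold $k$, let $\widehat\pi_i$ and $\widehat F_i$ be their values at $X_i$, and put $\widehat m_{f,i}=\int f(X_i,y)\,\widehat F_i(\mathrm dy)$.

\begin{algo}\label{alg}
Independently for $s=1,\dots,S$:
\begin{enumerate}
\item[(a)] Draw independent uniform signs $\zeta_i^s$, and set
\[
w_i^s=\frac{R_i}{\widehat\pi_i}\Big(1+\zeta_i^s\sqrt{1-\widehat\pi_i}\Big),\qquad
T^s(f)=\frac1n\sum_{i=1}^n\Big[\widehat m_{f,i}+w_i^s\big(f(X_i,Y_i)-\widehat m_{f,i}\big)\Big].
\]
\item[(b)] Set $Q_i=\delta_{Y_i}$ for respondents, and write $Qf=n^{-1}\sum_i\int f(X_i,y)\,Q_i(\mathrm dy)$. For nonrespondents, choose values $y_i\in\mathcal Y$ and finitely supported probability measures $Q_i$ that minimize, to within $1/n$,
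\[
\Gamma=\sqrt n\sup_{g\in\G}|Qg-T^s(g)|+\sup_{g\in\G}|Qg^2-T^s(g^2)|+\frac1n\sum_{i:R_i=0}Q_i(\mathcal Y\setminus\{y_i\}).
\]
\item[(c)] Draw $Y_i^s\sim Q_i$ independently.
\end{enumerate}
In the \emph{convex version}, the $y_i$ are drawn independently from $\widehat F_i$ and held fixed in step (b).
\end{algo}

A universally measurable near-minimizer exists by the Jankov--von Neumann selection theorem. The average of $T^s(g)$ over the signs is the DML estimator $\widehat\chi_{\rm DML}(g)$ of \citet{dml}. The three terms of $\Gamma$ control, in turn, the analyst's estimate, the analyst's variance estimate, and the noise added in step (c). In the convex version the last term is the expected fraction of edited values.

\section{Proper Imputation under High-level Assumptions}\label{sec:high}

\subsection{Sufficiency and a BvM Theorem}

\begin{assumption}[Pilots]\label{as:pilot}
The $\widehat\pi^{(-k)}$ take values in $[c,1-c]$. There are constants $C,\nu>0$ and, for each $P$, a conditional law $\bar F\le CF$, such that for every $k$
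\begin{gather*}
\|\widehat\pi^{(-k)}-\pi\|_2=o_P(1),\qquad \|\TV(\widehat F^{(-k)},\bar F)\|_2=O_P(n^{-\nu}),\\
\sqrt n\,\|\widehat\pi^{(-k)}-\pi\|_2\,\|\TV(\widehat F^{(-k)},F)\|_2=o_P(1).
\end{gather*}
\end{assumption}

Two cases are of interest. In the first, both pilots are consistent and $\bar F=F$. In the second, $\pi$ is known, so the product condition is void and $\bar F$ may be wrong. Write $\bar m_g(x)=\int g(x,y)\,\bar F(\mathrm dy\mid x)$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:id}--\ref{as:pilot} and condition \eqref{eq:cond} hold. Then Algorithm~\ref{alg} is proper, with $v=\E[\omega(X)(g-\bar m_g)^2]$. If $\bar F=F$, it is efficient. In that case the convex version is also proper and efficient, and it changes only $o_P(n)$ of the initial values $y_i$.
\end{theorem}

\begin{corollary}\label{cor:bvm}
In the setting of Theorem~\ref{thm:main}, let $\chi^*(g)=\sum_iW_i\,g(X_i,Y_i^1)$, where $W$ is an independent vector of Bayesian-bootstrap weights \citep{rubin81}. Then
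\[
d_{BL}\Big(\mathcal L\big\{\sqrt n(\chi^*(g)-\widehat\chi_{\rm DML}(g))\mid\text{observed data, pilots}\big\},\ N(0,u+v)\Big)=o_P(1).
\]
\end{corollary}

With consistent pilots, this is the type of limit that RoBART attains for one mean. Here the same draws attain it for every $g\in\G$.

\begin{remark}[BART Pilots]
Suppose that $F(\cdot\mid x)$ is $N(m(x),1)$ or Bernoulli$(m(x))$, and let $\widehat F^{(-k)}$ use a posterior draw $\widehat m$ from the other folds. Then $\TV(\widehat F^{(-k)},F)\le|\widehat m-m|$. Hence Assumption~\ref{as:pilot} holds whenever the posterior contracts in $L^2$ at a polynomial rate $\varepsilon_n$ and a consistent propensity pilot with values in $[c,1-c]$ has $\sqrt n\,\varepsilon_n\|\widehat\pi^{(-k)}-\pi\|_2=o_P(1)$. Such contraction rates for BART are given by \citet{jeong} and \citet{bly-bart}.
\end{remark}

\subsection{The Exact Condition}

\begin{theorem}\label{thm:iff}
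Let $\mathcal Y$ have $J\ge2$ elements, $J<\infty$, and let $0<c\le1/(2J)$. Fix a known propensity score $\pi$ with values in $[c,1-c]$. Let $\mathcal P$ consist of all laws with this propensity score that satisfy Assumption~\ref{as:id} and $F(\{y\}\mid x)\ge c$ for all $x$ and $y$. For every class $\G$ satisfying Assumption~\ref{as:G},
\[
\text{a proper imputer for }(\mathcal P,\G)\text{ exists}\quad\Longleftrightarrow\quad t^2D(t)\to0\text{ as }t\downarrow0 .
\]
Necessity holds even if the imputer is told the covariate law.
\end{theorem}

When \eqref{eq:cond} fails, the proof exhibits a bias that is not negligible at scale $n^{-1/2}$. The difficulty therefore lies in the imputed values and not in Rubin's variance formula.

\begin{remark}[Relation to Donsker Conditions]
The cube $[-t,t]^N$ contains exponentially many points that are $t$-separated in normalized Euclidean distance. So \eqref{eq:cond} holds if $t^2\sup_Q\log N(t,\G,L^2(Q))\to0$, where $N(\cdot)$ is the covering number. This covers all classes with a finite uniform entropy integral, such as convex hulls of VC classes.

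The condition also holds for some non-Donsker classes. Let $Y$ be binary, $\mathcal X=[0,1]$ and $r(\delta)=\{\delta/\log(e/\delta)\}^{1/2}$. Let $\G$ consist of the functions $h(x)y$ with $|h|\le1$ and $|h(x)-h(x')|\le r(|x-x'|)$. Shattered points satisfy $r(|x-x'|)\ge2t$, so $D(t)\lesssim t^{-2}/\log(1/t)$ for small $t$. On the other hand, let $H_{jk}$ be the dyadic tent functions of height one and width $2^{-j}$. Every sum $\sum_jr(2^{-j})\sum_k\pm H_{jk}$ has modulus of continuity $O(r)$. If $X$ is uniform and $Y$ is an independent fair coin, the limiting Gaussian process thus has expected supremum at least a multiple of $\sum_j2^{j/2}r(2^{-j})=\infty$. The class is not Donsker.
\end{remark}

Theorem~\ref{thm:iff} leaves the outcome regression free. The next result shows that \eqref{eq:cond} cannot be weakened to $D(t)=O(t^{-2})$ in Theorem~\ref{thm:main}, even for the simplest sparse tree model.

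\begin{theorem}\label{thm:stump}
Let $\mathcal X=\{\pm1\}^{\mathbb N}$, $\mathcal Y=\{0,1\}$, and
\[
\G=\Big\{y\sum_{j\ge1}\frac{\theta_jx_j}{\sqrt{\log(j+2)}}:\ \sum_j|\theta_j|\le1\Big\}.
\]
Let $\mathcal P_n$ consist of the laws under which $X$ has independent uniform coordinates, $R$ is an independent fair coin, and $P(Y=1\mid X=x)=\frac12+\frac12x_j\sqrt{\log n/n}$ for some $j\le n^3$. Then Assumption~\ref{as:G} holds and $D(t)=O(t^{-2})$. The constant pilots $1/2$ satisfy Assumption~\ref{as:pilot} with $\bar F=F$. Nevertheless, no imputer is proper for $(\mathcal P_n,\G)$.
\end{theorem}

\section{A Sharp Product-rate Condition under Primitive Assumptions}\label{sec:prim}

H\"older classes are well approximated by linear spaces, and for them knowledge of the regression does help. Let $Y$ be binary, $m(x)=P(Y=1\mid X=x)$, and $\G_\kappa=\{h(x)y:\|h\|_{C^\kappa}\le1\}$. Here $C^\kappa$ is the usual H\"older space on $[0,1]^p$, with derivatives up to order $\lceil\kappa\rceil-1$.

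\begin{assumption}[Model Specification]\label{as:prim}
Fix $p$, $a,b>0$ and $0<c\le1/4$. The model $\mathcal P_n$ consists of all laws satisfying Assumption~\ref{as:id} under which $X$ has a density on $[0,1]^p$ with values in $[c,1/c]$, $c\le m\le1-c$, and one specified condition from each row holds:
\[
\begin{array}{lll}
\text{(H$_m$)}\ \ \|m\|_{C^{ap}}\le1&\quad\text{or}\quad&\text{(P$_m$)}\ \ \|m-\widehat m\|_2\le n^{-a},\\[2pt]
\text{(H$_\pi$)}\ \ \|\pi\|_{C^{bp}}\le1&\quad\text{or}\quad&\text{(P$_\pi$)}\ \ \|\pi-\widehat\pi\|_2\le n^{-b}.
\end{array}
\]
The pilots $\widehat m$ and $\widehat\pi$ are nonrandom functions with values in $[c,1-c]$. They may depend on $n$ and are given to the imputer.
\end{assumption}

Pilots from an independent auxiliary sample are covered by conditioning on that sample.

\begin{theorem}\label{thm:holder}
Let $\kappa>0$ and let $\mathcal P_n$ be as in Assumption~\ref{as:prim}. If
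\begin{equation}\label{eq:three}
a+\min(b,\kappa/p)>1/2,
\end{equation}
there is a proper and efficient imputer for $(\mathcal P_n,\G_\kappa)$. If \eqref{eq:three} fails and the pilots, where present, equal $1/2$, there is no proper imputer. When $a+\kappa/p\le1/2$, this impossibility persists if $X$ is known to be uniform and $\pi\equiv1/2$.
\end{theorem}

\begin{remark}[The Price of Sharing Imputations]
With pilot errors $\varepsilon_n=n^{-a}$ and $r_n=n^{-b}$, condition \eqref{eq:three} reads
\[
\sqrt n\,\varepsilon_n\big(r_n+n^{-\kappa/p}\big)\to0 .
\]
A correction for one estimand needs only $\sqrt n\,\varepsilon_nr_n\to0$. Once $r_n\le n^{-\kappa/p}$, further accuracy in the propensity score no longer moves the threshold for imputation. Under (H$_m$) and (H$_\pi$), with $\alpha=ap$ and $\beta=bp$, the condition is $\alpha+\min(\beta,\kappa)>p/2$. It can hold with all three indices below the Donsker threshold $p/2$.
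\end{remark}

\section{Conclusion}

Posterior correction removes the Donsker condition from the outcome model. If the corrected draws are to be shared as completed data, a complexity condition returns on the side of the analysts. For categorical outcomes, a known propensity score and a regression without smoothness, it is exactly \eqref{eq:cond}. For binary outcomes and H\"older analysts it can be traded against knowledge of the regression, as in \eqref{eq:three}.

The results concern bounded estimating functions, strict overlap and one missingness pattern. We do not claim that \eqref{eq:cond} is necessary for infinite outcome spaces. Nor do we bound the computational cost of step (b), which depends on the class, or study finite-sample performance.

\appendix

\section{Proofs of Main Results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that $\inf\Gamma=o_P(1)$, by perturbing the true missing values. Drop the index $s$. Let $Y_i'\sim F(\cdot\mid X_i)$ be conditionally independent of everything else. Put $m_g(x)=\int g(x,y)F(\mathrm dy\mid x)$ and $\rho(g)=\E|\Delta g(X,Y,Y')|$.

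\textit{Step 1: the size of the correction.} We claim that for every $\eta>0$,
\begin{equation}\label{eq:step1}
\sup_{g\in\G}\big\{|T(g)-\Pn g|-\eta\rho(g)\big\}=o_P(n^{-1/2}).
\end{equation}
We have $T(g)-\Pn g=n^{-1}\sum_i(w_i-1)(g(X_i,Y_i)-\widehat m_{g,i})$. It suffices to treat one fold, conditionally on its pilots. Put $e_i=\pi(X_i)/\widehat\pi_i-1$ and $\xi_i=w_i-1-e_i$. Both are bounded, and $\E[\xi_i\mid X_i,Y_i]=0$. Given $X_i$, draw a maximally coupled pair $\bar Y_i\sim\bar F(\cdot\mid X_i)$ and $\widehat Y_i\sim\widehat F_i$, independently of the other variables. Let $\E^*$ integrate over $(Y_i',\bar Y_i,\widehat Y_i)_i$. The $i$th summand equals
\[
\E^*\Big[\xi_i\Delta g(X_i,Y_i,\bar Y_i)+e_i\Delta g(X_i,Y_i,Y_i')+\xi_i\Delta g(X_i,\bar Y_i,\widehat Y_i)\Big]+e_i\big(m_g(X_i)-\widehat m_{g,i}\big).
\]
By Jensen's inequality, we may drop $\E^*$ when bounding expected suprema.

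The first two terms have mean zero, and $\E|\Delta g(X,Y,\bar Y)|\le C\rho(g)$ because $\bar F\le CF$. Lemma~\ref{lem:ratio} bounds their averages by any fixed positive multiple of $\rho(g)$ plus $o_P(n^{-1/2})$, uniformly in $g$.

The third term vanishes unless $\bar Y_i\ne\widehat Y_i$. The expected number of such units is at most $n\|\TV(\widehat F,\bar F)\|_2$. Given the covariates and auxiliary variables, the $\xi_i$ are independent, centered and bounded. Symmetrization, contraction and Lemma~\ref{lem:offset}(ii) bound the expected supremum of the sum by a multiple of
\[
\big(n\|\TV(\widehat F,\bar F)\|_2\big)^{1/2}\log^2n=o_P(\sqrt n).
\]

The fourth term is at most $2c^{-1}|\widehat\pi_i-\pi(X_i)|\,\TV(\widehat F,F)(X_i)$ in absolute value, for every $g$. The mean of this bound is $o_P(n^{-1/2})$ by Assumption~\ref{as:pilot}. This proves \eqref{eq:step1}.

\textit{Step 2: room to absorb it.} Let
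\[
H(g)=\frac1n\sum_{i:R_i=0}\Delta g(X_i,Y_i',Y_i)_+ .
\]
Since $Y$ and $Y'$ are exchangeable given $X$, $\E H(g)\ge c\rho(g)/2$. By Lemma~\ref{lem:ratio}, $H(g)\ge c\rho(g)/4-o_P(n^{-1/2})$ uniformly in $g$. Together with \eqref{eq:step1}, this gives, for every $\eta\in(0,1)$,
\begin{equation}\label{eq:step2}
\sup_{g\in\G}\{T(g)-\Pn g-\eta H(g)\}=o_P(n^{-1/2}).
\end{equation}

\textit{Step 3: a feasible point.} For nonrespondents take $Q_i=(1-q_i)\delta_{Y_i}+q_i\delta_{Y_i'}$ with $q_i\in[0,\eta]$. Then
\[
T(g)-Qg=T(g)-\Pn g-\frac1n\sum_{i:R_i=0}q_i\,\Delta g(X_i,Y_i',Y_i).
\]
This is affine in $q$, which ranges over a cube. It is linear in finitely many linear functionals of $g$, which ranges over a convex set. By the minimax theorem, $\min_q\sup_g\{T(g)-Qg\}$ equals the left side of \eqref{eq:step2}. As $\G$ is symmetric, the minimizing $q$ makes the first term of $\Gamma$ equal to $o_P(1)$.

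For the second term, $|Qg^2-\Pn g^2|\le\eta$ and
\[
|T(g^2)-\Pn g^2|\le\E^*\Big|\frac1n\sum_i\xi_i\big\{g^2(X_i,Y_i)-g^2(X_i,\widehat Y_i)\big\}\Big|+\frac1n\sum_i|e_i|.
\]
The supremum of the right side is $o_P(1)$, by symmetrization and contraction within each fold and Assumptions~\ref{as:G} and~\ref{as:pilot}. With $y_i=Y_i$, the third term of $\Gamma$ is at most $\eta$. Thus $\inf\Gamma\le2\eta+o_P(1)$ for every $\eta$, and $\inf\Gamma=o_P(1)$.

Now consider the convex version with $\bar F=F$. Given the observed data and pilots, the missing $Y_i$ are independent with laws $F(\cdot\mid X_i)$, and the algorithm does not use them. We may therefore couple each maximally with the initial value $y_i$. The conditional mean number of disagreements is at most $\sum_i\TV(\widehat F_i,F(\cdot\mid X_i))=o_P(n)$. The same $Q$ then has third term at most $\eta+o_P(1)$, and again $\inf\Gamma=o_P(1)$.

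\textit{Step 4: the limit law.} For the chosen $(y,Q)$ we have $\Gamma=o_P(1)$. In particular, step (c) changes $o_P(n)$ of the $y_i$. For $|f|\le1$, the variable $\Pn^sf-Qf$ has conditional mean zero and conditional variance at most $4\Gamma/n$. Hence
\begin{equation}\label{eq:match}
\Pn^sg=T^s(g)+o_P(n^{-1/2}),\qquad \Pn^sg^2=Pg^2+o_P(1).
\end{equation}
Replace $(\widehat\pi,\widehat F)$ by $(\pi,\bar F)$ in $T^s(g)$. Within a fold and given its pilots, each summand changes by a variable with variance $o_P(1)$ and with mean of absolute value $|\E[e_i(m_g(X_i)-\widehat m_{g,i})]|=o_P(n^{-1/2})$. Therefore
\[
\Pn^sg=\Pn\Big[g+\Big(\frac R\pi-1\Big)(g-\bar m_g)\Big]+\Pn\Big[\zeta^s\frac{R\sqrt{1-\pi}}{\pi}(g-\bar m_g)\Big]+o_P(n^{-1/2}).
\]
The first summand has mean $Pg$ and variance $u+v$. The second has mean zero and variance $v$, and is uncorrelated with the first and across $s$. All are uniformly bounded. The Lindeberg theorem, applied along subsequences on which $u$ and $v$ converge, gives the limit in Definition~\ref{def:proper}. Also $U^s-u=o_P(1)$ by \eqref{eq:match}. If $\bar F=F$, then $v=\E[\omega\Var(g\mid X)]$.
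\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bvm}]
By \eqref{eq:match},
\[
\sqrt n(\chi^*(g)-\widehat\chi_{\rm DML}(g))=\sqrt n(\chi^*(g)-\Pn^1g)+\sqrt n(T^1(g)-\widehat\chi_{\rm DML}(g))+o_P(1).
\]
Write $W_i=E_i/\sum_jE_j$ with independent standard exponentials $E_i$. The first term is
\[
\bar E^{-1}n^{-1/2}\sum_i(E_i-1)\big(g(X_i,Y_i^1)-\Pn^1g\big).
\]
Given everything except the $E_i$, it is asymptotically $N(0,u)$, since $U^1-u=o_P(1)$. The second term is a normalized sum of signs with bounded coefficients and conditional variance $v+o_P(1)$. The Lindeberg theorem, applied to the two terms in turn, gives the claim. The remainder is conditionally negligible by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
For sufficiency, apply Theorem~\ref{thm:main} with $\widehat\pi=\pi$ and with $\widehat F=\bar F$ uniform on $\mathcal Y$.

For necessity, suppose that $t_0^2D(t_0)\ge\delta>0$ along a sequence $t_0\downarrow0$. Shattering controls one contrast at each point, and the imputer could try to compensate through other categories. The first two steps rule this out by making all contrasts small together.

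\textit{Step 1: choice of scale.} Choose $t\in[t_0,2]$ with $tD(t)\ge\frac12\sup_{s\ge t_0}sD(s)$. Then $tD(t)\ge\delta/(2t_0)$, so
\begin{equation}\label{eq:scale}
D(t)\to\infty,\qquad t^2D(t)\ge\delta/2,\qquad D(s)\le2tD(t)/s\quad(s\ge t).
\end{equation}
Among $D(t)$ shattered triples, $N=\lceil D(t)/J^2\rceil$ share the same pair of outcomes $(y_1,y_0)$. Their covariates $x_1,\dots,x_N$ are distinct. For $\lambda\in\{\pm1\}^N$, choose $g_\lambda\in\G$ with $\Delta g_\lambda(x_k,y_1,y_0)=t\lambda_k$ for all $k$.

\textit{Step 2: localization.} Apply Lemma~\ref{lem:cover} at the $JN$ triples $(x_k,y,y_0)$, with radius $At$ for some $A\ge2$. By \eqref{eq:scale}, the logarithm of the covering number is at most $\vartheta N$, where
\[
\vartheta=2J\sum_{j\ge0}\Lambda_1\big(4J(2/3)^j/A\big)
\]
and $\Lambda$ is defined in Appendix~\ref{app:lem}. Since $\vartheta\to0$ as $A\to\infty$, we can fix $A=A(c,J)$ with $\sqrt{2\vartheta}\le c/2$. Partition the sign vectors according to a covering ball that contains the contrasts of $g_\lambda$. Let $\lambda'$ be a fixed representative of the part containing $\lambda$. Define
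\[
f_\lambda=\tfrac12(g_\lambda-g_{\lambda'}),\qquad \widetilde g_\lambda=\tfrac12(f_\lambda-f_{-\lambda})\in\G,\qquad d_\lambda(k,y)=\Delta\widetilde g_\lambda(x_k,y,y_0).
\]
Then $|d_\lambda|\le At$. For uniformly random $\lambda$, $\E d_\lambda(k,y)=0$ because $d_\lambda$ is odd in $\lambda$. There are at most $e^{\vartheta N}$ representatives, so the sub-Gaussian maximal inequality gives $\E\sum_k(1-\pi(x_k))\lambda_k\lambda_k'\le N\sqrt{2\vartheta}$. Hence
\begin{equation}\label{eq:corr}
\E\frac1N\sum_k(1-\pi(x_k))\lambda_kd_\lambda(k,y_1)=\frac t{2N}\sum_k(1-\pi(x_k))\big(1-\E\lambda_k\lambda_k'\big)\ge\frac{ct}4 .
\end{equation}

\textit{Step 3: the bias.} Under $P_\lambda$, let $X$ be uniform on $\{x_1,\dots,x_N\}$ and
\[
F(\{y\}\mid x_k)=\frac1J+\frac{\lambda_k}{2J}\big(\mathbf 1\{y=y_1\}-\mathbf 1\{y=y_0\}\big).
\]
Then $P_\lambda\in\mathcal P$, and the covariate law does not depend on $\lambda$. Take $n=\lfloor N/L\rfloor$ for a constant $L$, draw $\lambda$ uniformly, and write $X_i=x_{k_i}$. For any imputer,
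\[
(\Pn^1-\Pn)\widetilde g_\lambda=\frac1n\sum_i(1-R_i)\big\{d_\lambda(k_i,Y_i^1)-d_\lambda(k_i,Y_i)\big\}.
\]
Since $\E d_\lambda(k,y)=0$ and $d_\lambda(k,y_0)=0$, \eqref{eq:corr} gives $\E[(1-R_i)d_\lambda(k_i,Y_i)]\ge ct/(8J)$.

For the imputed term, let $B_i=\{k_j:j\ne i\}$. Condition on all covariates and response indicators, which are independent of $\lambda$. If $R_i=0$, then $Y_i^1$ is independent of $\lambda$ given $\lambda_{B_i}=(\lambda_k)_{k\in B_i}$. Therefore
\[
\E[(1-R_i)d_\lambda(k_i,Y_i^1)]\le\sum_y\E\big|\E[d_\lambda(k_i,y)\mid\lambda_{B_i},k_1,\dots,k_n]\big|.
\]
Expand $\lambda\mapsto d_\lambda(k,y)$ in the orthonormal basis $\prod_{l\in I}\lambda_l$, $I\subseteq\{1,\dots,N\}$. The constant term vanishes, and conditioning retains only the sets $I\subseteq B_i$. The set $B_i$ is independent of $k_i$ and contains a given nonempty $I$ with probability at most $n/N\le1/L$. By Parseval's identity, the right side is at most $JAt/\sqrt L$. For a large fixed $L$ we obtain
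\[
\E(\Pn^1-\Pn)\widetilde g_\lambda\le-\frac{ct}{16J},\qquad |(\Pn^1-\Pn)\widetilde g_\lambda|\le2At .
\]
By \eqref{eq:scale}, $n\to\infty$ and $\sqrt n\,t\ge\delta'$ for some fixed $\delta'>0$. The functions $g=\delta'\widetilde g_\lambda/(\sqrt n\,t)$ lie in $\G$. For them, $\sqrt n(\Pn^1-\Pn)g$ is bounded and has mean at most $-c\delta'/(16J)$. By Lemma~\ref{lem:center}, the imputer is not proper.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stump}]
At any $N$ points, Hoeffding's inequality and a union bound over $j$ give $\E\sup_g\sum_i\sigma_ig(x_i,y_i)\le C\sqrt N$. This proves Assumption~\ref{as:G}. Shattering $N$ triples at scale $t$ forces $Nt\le2C\sqrt N$, so $D(t)=O(t^{-2})$. The statement about the pilots is immediate.

Put $\epsilon=\frac12\sqrt{\log n/n}$, and draw the true index $j^*$ uniformly from $\{1,\dots,n^3\}$. Its posterior probabilities are $q_j=\ell_j/\sum_l\ell_l$, where
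\[
\ell_j=\prod_{i:R_i=1}\big(1+2\epsilon X_{ij}(2Y_i-1)\big).
\]
Given $j^*$, the outcomes and the response indicators, the $\ell_j$ with $j\ne j^*$ are independent. They have mean one and second moment at most $(1+4\epsilon^2)^n\le n$. By Chebyshev's inequality, their sum is below $(n^3-1)/2$ with probability at most $4n/(n^3-1)$. Also $\E\ell_{j^*}\le n$. Thus
\[
\E\sum_jq_j^2=\E q_{j^*}\le\frac{6n}{n^3-1}.
\]
Let $x^j=(X_{ij})_{i:R_i=0}$ and $M=\sum_jq_jx^j(x^j)^\top$. Given the response indicators, the $x^j$ are independent of $q$. The diagonal entries of $M$ equal one, so $\E\|M-I\|_F^2\le n^2\,\E\sum_jq_j^2=O(1)$.

For any imputer, the vector $z=(Y_i^1-\frac12)_{i:R_i=0}$ is independent of $j^*$ given the observed data. Hence $S'=z^\top x^{j^*}$ satisfies $\E S'^2=\E\,z^\top Mz=O(n)$. In contrast, $S''=\sum_{i:R_i=0}X_{ij^*}(Y_i-\frac12)$ has mean $n\epsilon/2$ and variance at most $n$. Take $g=tx_{j^*}y\in\G$ with $t=\{\log(n^3+2)\}^{-1/2}$. Then
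\[
\sqrt n(\Pn^1-\Pn)g=\frac{t(S'-S'')}{\sqrt n}\to-\frac1{4\sqrt3}\qquad\text{in }L^2 .
\]
Lemma~\ref{lem:center} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}, existence]
Choose $\delta>0$ with $(1-\delta)(a+\min(b,\kappa/p))>1/2$, and an integer $L>3/(2\delta)$. Partition $[0,1]^p$ into $N\asymp n^{1-\delta}$ congruent cubes. Let $\phi$ be a Lebesgue-orthonormal basis of the piecewise polynomials of a fixed degree at least $\max(ap,bp,\kappa)$, with each basis function supported on one cube. The basis functions are $O(\sqrt N)$.

Condition on the response indicators. With probability tending to one, the numbers $n_1$ of respondents and $n_0$ of nonrespondents are of order $n$. The two groups are independent i.i.d.\ samples. Write $\E_1$ and $\E_0$ for integration under their laws, with fitted functions held fixed. For functions of $x$,
\begin{equation}\label{eq:odds}
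\E_0f=\frac{P(R=1)}{P(R=0)}\,\E_1[\omega f].
\end{equation}
Split the respondents into blocks $B_0,\dots,B_{L-1}$ of size $\lfloor n_1/\log n\rfloor$ and a last block $B_L$ containing the rest.

Put $\widehat\omega=1$ under (H$_\pi$) and $\widehat\omega=(1-\widehat\pi)/\widehat\pi$ under (P$_\pi$). Let $\Pi$ be the projection onto the span of $\phi$ for the inner product $\langle f,f'\rangle=\E_1[\widehat\omega ff']$. The Gram matrix $\Sigma$ is block diagonal, with bounded block size and with eigenvalues bounded above and below. It follows that $\Pi$ is uniformly bounded in supremum norm.

\textit{Step 1: an offset.} We construct from $B_0$ a function $m^\circ$ such that, with probability tending to one, $m^*=m^\circ+\Pi(m-m^\circ)=m^\circ+\phi^\top\theta^*$ satisfies
\begin{equation}\label{eq:mstar}
\|m^*-m\|_2\lesssim N^{-a},\qquad c/2\le m^*\le1-c/2 .
\end{equation}
Under (H$_m$), take $m^\circ=0$. Then $\|m^*-m\|_\infty\lesssim N^{-a}$ by Taylor approximation.

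Under (P$_m$), divide each cube into $\lceil\log n\rceil^p$ subcubes. In each subcube compute the $\widehat\omega$-weighted averages of $Y$ and of $\widehat m$ over $B_0$. By Bernstein's inequality, with probability tending to one, all are within $1/(2\log n)$ of their population values. Where the two averages differ by more than $2/\log n$, let $m^\circ$ be the average of $Y$, truncated to $[c,1-c]$. Elsewhere let $m^\circ=\widehat m$.

On a modified subcube, the weighted mean of $m-\widehat m$ exceeds $1/\log n$ in absolute value. These subcubes therefore have total mass $O(n^{-2a}\log^2n)$, and $\|m^\circ-m\|_2\lesssim n^{-a}\log n\lesssim N^{-a}$. On every subcube, the weighted mean of $m-m^\circ$ is $O(1/\log n)$, and each basis function oscillates by $O(\sqrt N/\log n)$. Thus $\langle m-m^\circ,\phi_j\rangle=O(N^{-1/2}/\log n)$ and $\|\Pi(m-m^\circ)\|_\infty=O(1/\log n)$. This proves \eqref{eq:mstar}.

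\textit{Step 2: the imputer.} Let $\widehat\Sigma$ be the average of $\widehat\omega\phi\phi^\top$ over $B_0$. For file $s$, draw uniform signs $\zeta_i^s$. Put $w_i=1+\zeta_i^s$ on $B_L$ and $w_i=1$ on the other blocks. Starting from $\theta_0=0$, set
\[
\theta_l=\theta_{l-1}+\frac{\widehat\Sigma^{-1}}{|B_l|}\sum_{i\in B_l}w_i\widehat\omega(X_i)\phi(X_i)\big\{Y_i-m^\circ(X_i)-\phi(X_i)^\top\theta_{l-1}\big\},\qquad l=1,\dots,L,
\]
with a generalized inverse if needed. Let $\widetilde m=m^\circ+\phi^\top\theta_L$, and impute $Y_i^s=\mathbf 1\{V_i^s\le\widetilde m(X_i)\}$ with independent uniform variables $V_i^s$.

\textit{Step 3: linearization.} Condition also on $B_0$. Let $\widehat\Sigma_l$ and $\Psi_l$ be the averages over $B_l$ of $w\widehat\omega\phi\phi^\top$ and $w\widehat\omega\phi(Y-m^*)$. Put $A_l=I-\widehat\Sigma^{-1}\widehat\Sigma_l$. Then
\begin{equation}\label{eq:rec}
\theta_L-\theta^*=\sum_{l=1}^LA_L\cdots A_{l+1}\widehat\Sigma^{-1}\Psi_l-A_L\cdots A_1\theta^* .
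\end{equation}
Each $\Psi_l$ has mean zero and covariance at most $CI/|B_l|$, and is independent of the matrices to its left. Apply Bernstein's inequality entrywise and use the block structure. With probability tending to one, $\|\widehat\Sigma-\Sigma\|$ and all $\|A_l\|$ are at most $n^{-\delta/3}$, and all entries of the $\Psi_l$ are $O(\log n/\sqrt n)$.

The entries of $\theta^*$ are $O(N^{-1/2})$, so \eqref{eq:rec} gives $\|\widetilde m-m^*\|_\infty=o_P(1)$. In particular $0\le\widetilde m\le1$ with probability tending to one. For a fixed vector $z$ of bounded Euclidean norm, the terms with $l<L$ contribute $O_P(n^{-\delta/3}\sqrt{\log n/n})$ to $z^\top(\theta_L-\theta^*)$. The last term contributes $O_P(n^{-L\delta/3})$. Replacing $\widehat\Sigma$ by $\Sigma$ in the term $l=L$ costs $O_P(n^{-\delta/3-1/2})$. Hence
\begin{equation}\label{eq:lin}
z^\top(\theta_L-\theta^*)=z^\top\Sigma^{-1}\Psi_L+o_P(n^{-1/2}).
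\end{equation}

\textit{Step 4: the analyst's estimate.} Let $g=h(x)y$ and $f=h\omega/\widehat\omega$. Under (H$_\pi$), $f$ is bounded in $C^{\min(bp,\kappa)}$. Under (P$_\pi$), $\|f-h\|_2\lesssim n^{-b}$. In both cases $\|f-\Pi f\|_2\lesssim N^{-\min(b,\kappa/p)}$. Since $m^*-m$ is orthogonal to $\phi$,
\[
\E_1[\omega h(m^*-m)]=\langle f-\Pi f,m^*-m\rangle=o(n^{-1/2}).
\]
Use \eqref{eq:lin} with $z=\langle f,\phi\rangle$, for which $z^\top\Sigma^{-1}\phi=\Pi f$. The centered variables $\widehat\omega(\Pi f)(Y-m^*)$ and $\omega h(Y-m)$ differ by $o(1)$ in $L^2$, and $|B_L|/n_1\to1$. Therefore
\[
\E_1[\omega h(\widetilde m-m)]=\frac1{n_1}\sum_{i:R_i=1}(1+\zeta_i^s)\,\omega(X_i)h(X_i)(Y_i-m(X_i))+o_P(n^{-1/2}).
\]
Let $\check Y_i^s=\mathbf 1\{V_i^s\le m(X_i)\}$. Given $\widetilde m$, the nonrespondents' variables $h(X_i)(Y_i^s-\check Y_i^s)$ are i.i.d., with mean $\E_0[h(\widetilde m-m)]$ and second moment $o_P(1)$. Combine this with \eqref{eq:odds} and $n_0P(R=1)/\{n_1P(R=0)\}=1+o_P(1)$. Unconditionally, we obtain
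\[
\Pn^sg=\Pn\Big[hm+\frac R\pi h(Y-m)\Big]+\Pn\big[\zeta^sR\omega h(Y-m)+(1-R)h(\check Y^s-m)\big]+o_P(n^{-1/2}).
\]
Put $v=\E[\omega h^2m(1-m)]$. The first summand has mean $Pg$ and variance $u+v$. The second is centered and has variance $v$, because $\pi\omega^2+1-\pi=\omega$. It is uncorrelated with the first and across $s$. The Lindeberg theorem gives the required limit. Finally, $Y_i^s=\check Y_i^s$ for all but $o_P(n)$ nonrespondents, so $U^s-u=o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}, impossibility]
Let $X$ be uniform. Partition $[0,1]^p$ into $N$ congruent cubes with $N/n\to L$, for a large constant $L$. Let $\psi$ consist of rescaled copies, one in each cube, of a smooth bump supported in the open unit cube. Choose the bump so that $|\psi|\le1$, $\psi$ integrates to zero on each cube, and $\gamma=\int\psi^2>0$. Let $\lambda(x)$ be constant on cubes, with independent uniform signs $\lambda_k$ as values. Put
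\[
\epsilon=c_1N^{-a},\qquad t=c_1N^{a-1/2},\qquad\text{so that}\quad\epsilon t=c_1^2N^{-1/2}.
\]
For a small $c_1\le1/4$ not depending on $L$, the regressions and propensity scores below satisfy both alternatives in Assumption~\ref{as:prim}.

\textit{Case 1: $a+\kappa/p\le1/2$.} Take $\pi=\frac12$, $m=\frac12+\epsilon\lambda\psi$ and $g=t\lambda(x)\psi(x)y$. Since $t\le c_1N^{-\kappa/p}$, we have $g\in\G_\kappa$. Write $\sqrt n(\Pn^1-\Pn)g=t(S'-S'')/\sqrt n$, where
\[
S'=\sum_{i:R_i=0}(\lambda\psi)(X_i)\big(Y_i^1-\tfrac12\big),\qquad S''=\sum_{i:R_i=0}(\lambda\psi)(X_i)\big(Y_i-\tfrac12\big).
\]
The sum $S''$ has mean $n\epsilon\gamma/2$ and variance at most $n$. Let cube $k$ contain $n_{k1}$ respondents and $n_{k0}$ nonrespondents. Given the observed data and the imputations, the $\lambda_k$ are independent. Each respondent changes the log odds of its $\lambda_k$ by at most $8\epsilon$, so the conditional mean of $\lambda_k$ is at most $4\epsilon n_{k1}$ in absolute value. Thus $S'$ has conditional mean at most $2\epsilon\sum_kn_{k0}n_{k1}$ in absolute value, and conditional variance at most $\sum_kn_{k0}^2$.

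The cube counts have bounded fourth moments, and $\E\sum_kn_{k0}n_{k1}\le n^2/N$. So $\sqrt n(\Pn^1-\Pn)g$ has second moment $O(t^2+n\epsilon^2t^2)=O(1)$, and its mean is at most
\[
-\sqrt n\,\epsilon t\Big(\frac\gamma2-\frac{2n}N\Big)\to-\frac{c_1^2}{\sqrt L}\Big(\frac\gamma2-\frac2L\Big)<0 .
\]
By Lemma~\ref{lem:center}, the imputer is not proper.

\textit{Case 2: $a+b\le1/2$.} We adapt the two-mixture argument of \citet{robins09} so that it covers the boundary. Take $g=y$ and $\pi=\frac12(1+t\lambda\psi)$, noting that $t\le c_1N^{-b}$. With $\lambda'$ an independent copy of $\lambda$, consider the two priors
\[
m=\tfrac12(1+\epsilon\lambda'\psi)\qquad\text{and}\qquad m=\tfrac12(1+\epsilon\lambda\psi-\epsilon t\psi^2).
\]
They give $Pg=\frac12$ and $Pg=\frac12-\frac12\epsilon t\gamma$, respectively.

Given the covariates, the cubes are independent under both mixtures. Put $s_i=2R_i-1$, $r_i=R_i(2Y_i-1)$ and $\psi_i=\psi(X_i)$. Relative to $\pi=m=\frac12$, the two likelihoods of a cube with $j$ observations are
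\begin{align*}
\ell_0&=\E_\lambda\prod_i(1+t\lambda s_i\psi_i)\ \cdot\ \E_\lambda\prod_i(1+\epsilon\lambda r_i\psi_i),\\
\ell_1&=\E_\lambda\prod_i(1+t\lambda s_i\psi_i)(1+\epsilon\lambda r_i\psi_i-\epsilon tr_i\psi_i^2).
\end{align*}
They agree for $j\le1$, since $s_ir_i=r_i$. In general, deleting the terms $\epsilon tr_i\psi_i^2$ changes $\ell_1$ by at most $C^j\epsilon t$. What remains of $\ell_1-\ell_0$ is the covariance of two products that are within $C^jt$ and $C^j\epsilon$ of one. Hence $|\ell_1-\ell_0|\le C^j\epsilon t$, after enlarging $C$, while $\ell_0\ge4^{-j}$. Bound the Kullback--Leibler divergence in each cube by the $\chi^2$ divergence. The divergence between the mixtures is then at most
\[
N(\epsilon t)^2\sum_{j\ge2}\frac{(C'n/N)^j}{j!}=O(L^{-2}).
\]
By Pinsker's inequality their total variation distance is $O(1/L)$.

For a proper imputer, the mean of $\sin\{\sqrt n(\Pn^1g-\frac12)\}$ tends to zero under the first prior. Under the second it equals
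\[
-\E[e^{-(u+2v)/2}]\,\sin(\sqrt n\,\epsilon t\gamma/2)+o(1).
\]
Since $u$ and $v$ are bounded over the model, this is eventually at most $-c_2/\sqrt L$, with $c_2>0$ independent of $L$. For large $L$ this contradicts the total variation bound.
\end{proof}

\section{Auxiliary Lemmas}\label{app:lem}

For $V>0$ define $\Lambda_N(V)=(V\wedge N)\log^2\{e^2N/(V\wedge N)\}$, and let $\Lambda_N(0)=0$. This function is nondecreasing, and $\Lambda_N(V)=N\Lambda_1(V/N)$.

\subsection{Combinatorial Bounds}

A family $\mathcal B\subseteq\{0,1,*\}^N$ \emph{shatters} a set of coordinates if it realizes every binary pattern on that set. A \emph{completion} of $\tau\in\mathcal B$ is a binary vector that agrees with $\tau$ wherever $\tau_i\ne*$. The next lemma uses the disambiguation argument of \citet{ahhm}. We include the proof because the dependence on the ratio $N/V$ is essential.

\begin{lemma}\label{lem:dis}
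If $\mathcal B$ shatters no set of more than $V$ coordinates, then some set of at most $\exp\{2\Lambda_N(V)\}$ binary vectors contains a completion of each member of $\mathcal B$.
\end{lemma}

\begin{proof}
Assume $V\le N$. For $\mathcal C\subseteq\mathcal B$, let $s_i(\mathcal C)$ count the subsets of $\{i,\dots,N\}$ that $\mathcal C$ shatters. The empty set counts if $\mathcal C$ is nonempty. Let $\mathcal C_r=\{\tau\in\mathcal C:\tau_i=r\}$. A set shattered by both $\mathcal C_0$ and $\mathcal C_1$ is shattered by $\mathcal C$ with and without $i$. Hence $s_i(\mathcal C)\ge s_{i+1}(\mathcal C_0)+s_{i+1}(\mathcal C_1)$.

Given $\tau$, start from $\mathcal C=\mathcal B$ and scan $i=1,\dots,N$. Guess the $r\in\{0,1\}$ with the larger $s_{i+1}(\mathcal C_r)$, breaking ties in favor of $0$. If $\tau_i=1-r$, record a mistake, output $1-r$, and replace $\mathcal C$ by $\mathcal C_{1-r}$. Otherwise output $r$ and keep $\mathcal C$. The output is a completion of $\tau$, and it is determined by the positions of the mistakes.

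The count never increases, is at least halved by each mistake, and stays positive because $\tau\in\mathcal C$. So there are at most $M=\log_2\sum_{j\le V}\binom Nj$ mistakes. If $V=0$ there is one output. Otherwise $V\le M\le\min\{N,V\log_2(eN/V)\}$, and the number of outputs is at most $(eN/M)^M\le\exp\{2V\log^2(eN/V)\}$.
\end{proof}

In the next two lemmas, $\mathcal D=\{(\Delta g(z_i))_{i\le N}:g\in\G\}\subseteq[-2,2]^N$ for arbitrary triples $z_1,\dots,z_N$. Covering bounds of the following type go back to \citet{rv}.

\begin{lemma}\label{lem:cover}
For $s>0$, the set $\mathcal D$ is covered by at most
\[
\exp\Big\{2\sum_{j\ge0}\Lambda_N\big(D((3/2)^js/2)\big)\Big\}
\]
supremum-norm balls of radius $s$.
\end{lemma}

\begin{proof}
Consider the $d\in\mathcal D$ within $3r$ of a center $\ell$. Code coordinate $i$ as $1$ if $d_i\ge\ell_i+r$, as $0$ if $d_i\le\ell_i-r$, and as $*$ otherwise. The codes shatter at most $D(r)$ coordinates. If $\bar\tau$ completes the code of $d$, then $|d_i-\ell_i-(2\bar\tau_i-1)r|\le2r$ for all $i$. By Lemma~\ref{lem:dis}, these vectors are covered by $\exp\{2\Lambda_N(D(r))\}$ balls of radius $2r$. Iterate over $r=(3/2)^js/2$, with $j$ decreasing to zero from a value for which $3r\ge2$.
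\end{proof}

\begin{lemma}\label{lem:offset}
Under Assumption~\ref{as:G} and \eqref{eq:cond}, the following hold uniformly in the triples.
\begin{enumerate}
\item[(i)] For each $\eta>0$, $\ \E\sup_{d\in\mathcal D}\sum_i(\sigma_id_i-\eta|d_i|)=o(\sqrt N)$.
\item[(ii)] $\E\sup_{d\in\mathcal D}\sum_i\sigma_id_i\lesssim\sqrt N\log^2(e^2N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Split $d$ into positive and negative parts. By symmetry, it suffices to bound $\E\sup_d\sum_i(\sigma_i-3\eta)d_i^+$ for $\eta\le1$. Put $t_j=2(1+\eta)^{-j}$. For $j\ge1$, code $d_i$ as $1$ if $d_i\ge t_{j-1}$, as $0$ if $d_i\le t_j$, and as $*$ otherwise. Since $t_{j-1}-t_j=\eta t_j$, these codes shatter at most $V_j=D(\eta t_j/2)$ coordinates. Let $\bar\tau^j$ be the completion supplied by Lemma~\ref{lem:dis}, and set $\widetilde d=\sum_{j\ge1}\eta t_j\bar\tau^j$.

If $d_i\le0$, then $\widetilde d_i=0$. If $t_j<d_i\le t_{j-1}$, then $\widetilde d_i\in[t_j,t_{j-1}]$. Hence $|\widetilde d_i-d_i^+|\le\eta d_i^+$, which implies $(\sigma_i-3\eta)d_i^+\le(\sigma_i-\eta)\widetilde d_i$.

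Because $\E e^{2\eta(\sigma_i-\eta)}\le1$, the expected maximum of $\sum_i(\sigma_i-\eta)\bar\tau_i$ over any $M$ binary vectors is at most $\log M/(2\eta)$. Therefore
\[
\E\sup_d\sum_i(\sigma_i-3\eta)d_i^+\le\sum_{j\ge1}t_j\Lambda_N(V_j).
\]
Fix $\epsilon>0$. By \eqref{eq:cond}, $V_j\le\epsilon^2/t_j^2$ for all but finitely many $j$. The exceptions contribute $O(\log^2N)$. With $x_j=t_j\sqrt N/\epsilon$, the other terms sum to at most
\[
\epsilon\sqrt N\sum_j\min(x_j,x_j^{-1})\log^2\{e^2\max(1,x_j^2)\}\le C_\eta\,\epsilon\sqrt N,
\]
since $x_j$ is a geometric sequence. As $\epsilon$ is arbitrary, (i) follows.

(ii) We have $D(t)\lesssim t^{-2}$. By Lemma~\ref{lem:cover}, the entropy of $\mathcal D$ at radius $s$ is $O(s^{-2}\log^2(e^2N))$. Apply Dudley's entropy bound, truncated at $s=N^{-1/2}$.
\end{proof}

\subsection{Probabilistic Bounds}

The next lemma takes the place of stochastic equicontinuity, which can fail under \eqref{eq:cond}.

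\begin{lemma}\label{lem:ratio}
Let Assumption~\ref{as:G} and \eqref{eq:cond} hold. Let $(z_i,\xi_i)$, $i\le N$, be i.i.d.\ with law $P$, where $z_i$ is a triple and $|\xi_i|\le A$. Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$. For each $\eta>0$, uniformly in $P$,
\[
0\le\E\sup_{g\in\G}\Big\{\big|(\mathbb P_N-P)[\xi\varphi(\Delta g)]\big|-\eta P|\Delta g|\Big\}=o(N^{-1/2}).
\]
The supremum is nonnegative, and hence is also $o_P(N^{-1/2})$.
\end{lemma}

\begin{proof}
Both one-sided suprema are nonnegative because $0\in\G$, so it suffices to bound one of them. With $\Phi=\xi\varphi(\Delta g)+\frac\eta2|\Delta g|$,
\[
(\mathbb P_N-P)[\xi\varphi(\Delta g)]-\eta P|\Delta g|=(\mathbb P_N-P)\Phi-\tfrac\eta2(\mathbb P_N+P)|\Delta g|.
\]
By Jensen's inequality, replace $P$ by an independent empirical measure. The penalty is invariant under swapping paired observations. Symmetrization thus bounds the expected supremum by
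\[
\frac2N\,\E\sup_{d\in\mathcal D}\sum_i\big\{\sigma_i\Phi_i(d_i)-\tfrac\eta2|d_i|\big\},
\]
where $\Phi_i(r)=\xi_i\varphi(r)+\frac\eta2|r|$ is Lipschitz with constant $A'=A+\eta/2$. For any bounded function $H$ on $\mathcal D$,
\begin{align*}
\E_{\sigma_i}\sup_d\{H(d)+\sigma_i\Phi_i(d_i)\}&\le\tfrac12\sup_{d,d'}\{H(d)+H(d')+A'|d_i-d_i'|\}\\
&=\E_{\sigma_i}\sup_d\{H(d)+A'\sigma_id_i\}.
\end{align*}
Use this for each coordinate in turn, and apply Lemma~\ref{lem:offset}(i).
\end{proof}

\begin{lemma}\label{lem:center}
Let an imputer be proper for $(\mathcal P_n,\G)$. Along a sequence $n\to\infty$, draw $(P,g)$ from a finitely supported prior on $\mathcal P_n\times\G$. If $V_n=\sqrt n(\Pn^1-\Pn)g$ has bounded second moment under the resulting joint law, then $\E V_n\to0$.
\end{lemma}

\begin{proof}
The variable $V_n'=\sqrt n(\Pn^1g-Pg)$ has the same mean as $V_n$ and also has bounded second moment. Truncation to $[-A,A]$ is an odd, bounded Lipschitz function. By Definition~\ref{def:proper}, the truncated mean of $V_n'$ tends to zero, uniformly in $(P,g)$. Truncation changes the mean by at most $\E V_n'^2/A$. Let $n\to\infty$ and then $A\to\infty$.
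\end{proof}

\end{document}
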